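# Anchoring a Conical Hull by Counting Votes: A Short Proof of a Corrected Probability Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhou, Bilmes and Guestrin states that divide-and-conquer anchoring (DCA) finds the $k$ anchors of a conical hull from $s$ random sub-problems with probability at least $1-k\exp(-cs/3k)$, provided two angles satisfy $\alpha-2\beta\ge c/k$. This statement is false as printed, and we give a short proof of a corrected one. When $\alpha$ is a solid angle and $\beta$ accounts for all competing points, DCA on 2D planes succeeds with probability at least $1-k\exp(-c^2s/k)$. This implies the printed bound for $c\ge 1/3$, and its exponent is optimal as $c\to0$. The same voting lemma gives an $\mathcal O(k\log k)$ guarantee for any solver with bounded output size, under the gap in selection probabilities from which the original proof starts. Our proofs of these bounds need only Markov's inequality, convexity and a union bound.

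## 1 Introduction

Random projection is a standard way to locate the extreme points of a data set. It is used in topic modeling [6], archetypal analysis [4] and separable non-negative matrix factorization [8]. When every projection returns only true extreme points, the analysis is a coupon collector argument, given in a few lines by Damle and Sun [4, Theorem 2.3]. However, that argument does not apply once a projection can return a wrong point.

Zhou, Bilmes and Guestrin [9] meet this difficulty when they cover a set $X$ by $k$ anchors chosen from a second set $Y$. Their algorithm DCA lets $s$ random projections vote, and keeps the $k$ most popular points. In a cross-section of the cone, they take the angle $\alpha$ between two edges at an anchor. They also take the angle $\beta$ at a non-anchor between the directions to that anchor and to a point of $X$. Their Theorem 3 claims that if $\alpha-2\beta\ge c/k>0$ for all such choices of points, then

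$$\Pr(\text{DCA fails})\le k\exp\left(-\frac{cs}{3k}\right).\tag{1}$$

The resulting count of $\mathcal O(k\log k)$ sub-problems is quoted in later work [7].

The argument for (1) has three gaps. It computes the selection probability of an anchor against one competitor only. It applies a Chernoff bound for $[0,1]$-valued variables to variables that can equal $-1$. Finally, it passes to the maximum over non-anchors without a union bound. The statement itself fails, so **we do not prove it as printed**. We prove two corrected forms:

- Theorem 1 is geometric. It concerns 2D sub-problems, uses solid angles, and sums $\beta$ over all competitors. It gives the exponent $c^2s/k$, and gives (1) itself when $c\ge1/3$ or $\alpha\ge3\beta$.
- Theorem 2 allows any solver and any projection dimension. It assumes what the proof in [9] starts from, namely that every anchor's selection probability exceeds every non-anchor's by $c/k$.

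Both follow from one exponential moment. The method is Chernoff's [3], and the exponent $(\sqrt u-\sqrt v)^2$ for comparing two vote counts is familiar from majority voting and mode estimation [1, 2]. Solid angles serve as selection probabilities in [4, 6]. What keeps our proof short is that a non-anchor with $N$ votes is charged $z^N-1$ instead of $z^N$. Rarely selected points then cost almost nothing, and convexity handles all of them at once, however many there are.

We fix definitions in §2 and prove both theorems in §3, without using any result of [9]. The counterexamples are in §4.

## 2 Conical Hull Problem and Its Solid Angles

Points are rows of $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{m\times p}$. To exclude ties within a sub-problem, no two rows of $Y$ are parallel. We take $k\ge3$, since the hypothesis in [9] already involves three anchors.

**Definition 1 (Anchor set).** The anchor set $A\subseteq[m]$ is a fixed set of minimum size $k$ such that $\operatorname{cone}(Y_A)$ contains every row of $X$. This cone is assumed to be pointed. The letter $a$ always denotes an anchor, and $b$ a non-anchor.

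**Definition 2 (DCA).** Draw $s$ i.i.d. projection matrices $\Phi$. For each, a solver applied to $(X\Phi,Y\Phi)$ returns a set $\tilde A\subseteq[m]$. Let $N_i$ be the number of these sets that contain $i$. DCA outputs the $k$ indices with the largest $N_i$, and it *fails* if the output is not $A$. We write $g_i=\Pr(i\in\tilde A)$.

A *wedge* is a planar cone spanned by two non-parallel vectors. Its *left* edge is the counterclockwise one.

**Definition 3 (2D sub-problem).** The columns of $\Phi\in\mathbb R^{p\times2}$ are a uniformly random orthonormal pair. Among the wedges that are spanned by two rows of $Y\Phi$ and contain $X\Phi$, the solver takes the smallest and returns its two indices. If there is no such wedge, it returns nothing.

Almost surely, no two rows of $Y\Phi$ are parallel and none of them covers $X\Phi$ alone. The intersection of two admissible wedges is then admissible, so the smallest one is well defined. The closed-form solver of [9] compares angles to a fixed axis, and it returns this pair whenever all projected points lie on one side of that axis.

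**Definition 4 (Solid angles).** Let $\omega_i(Z)$ be the fraction of unit vectors $\nu\perp Y_i$ such that $\langle\nu,q\rangle\le0$ for every row $q$ of $Z$. Set

$$\alpha=\min_{a\in A}\omega_a(Y_A),\qquad \beta=\sum_{i\in[m]}\big(\omega_i(X)-\omega_i(Y_A)\big).$$

For comparison with [9], consider the limit of a narrow cone in $\mathbb R^3$ over a polygon, with angles measured in full turns. Then $\alpha$ is the smallest exterior angle of the polygon. A non-anchor outside the polygon contributes to $\beta$ two angles of the kind used in [9], one on each side of its view of the polygon.

## 3 Probability Bounds for Divide-and-Conquer Anchoring

### 3.1 Votes on a Single 2D Plane

**Proposition 1 (Selection probabilities).** For the 2D sub-problem,

$$g_a\ge2(\alpha-\beta)\ \text{ for all } a,\qquad \sum_b g_b\le2\beta,\qquad k\alpha\le1.$$

*Proof.* In the random plane, turn the projection of $Y_i$ counterclockwise by a right angle, and normalize it to get $\nu_i\in\mathbb R^p$. This vector is orthogonal to $Y_i$, and its law is invariant under orthogonal maps fixing $Y_i$. It is therefore uniform on the unit sphere of $Y_i^\perp$. Hence the event

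$$R_i(Z)=\{\langle\nu_i,q\rangle\le0\text{ for all rows }q\text{ of }Z\},$$

which says that $Z\Phi$ lies to the right of $Y_i\Phi$, has probability $\omega_i(Z)$. Since $R_i(Y_A)\subseteq R_i(X)$, the event $D=\bigcup_i\big(R_i(X)\setminus R_i(Y_A)\big)$ has probability at most $\beta$.

Suppose that $i$ is returned as the left edge and $D$ does not occur. Then $R_i(X)$ holds, and so does $R_i(Y_A)$. The projected anchors thus lie in a half-plane and span a wedge $K$. This wedge is admissible, so it contains $Y_i\Phi$, and it lies to the right of $Y_i\Phi$. Therefore $i$ is the anchor on the left edge of $K$. In particular, a non-anchor is returned on the left with probability at most $\beta$.

If $R_a(Y_A)$ holds, the projected anchors span an admissible wedge with left edge $a$. So a pair is returned, and outside $D$ its left member is $a$. This has probability at least $\alpha-\beta$.

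By reflection, the same two bounds hold on the right. The two returned indices differ, so the probabilities add. Finally, the events $R_a(Y_A)$ are almost surely disjoint, which gives $k\alpha\le1$. ∎

### 3.2 Counting Votes over All Sub-problems

The next lemma uses no geometry, and it allows any dependence among the votes of one sub-problem.

**Lemma 1 (Voting bound).** Let $u>v\ge0$ and $L\ge1$. Suppose that $g_a\ge u$ for all $a$, that $g_b\le v$ for all $b$, and that $\sum_bg_b\le Lv$. Then

$$\Pr(\text{DCA fails})\le kL\exp\big(-s(\sqrt u-\sqrt v)^2\big).$$

*Proof.* The hypotheses survive a small increase of $v$, so by continuity we may assume $v>0$. Put $z=\sqrt{u/v}>1$, fix an anchor $a$, and let

$$W=z^{-N_a}\Big(1+\sum_b(z^{N_b}-1)\Big).$$

Then $W\ge0$, and $W\ge1$ whenever $N_b\ge N_a$ for some $b$.

For $\xi,\kappa\in\{0,1\}$ we have $z^{\kappa-\xi}\le1-(1-1/z)\xi+(z-1)\kappa$, with equality if $\kappa=0$. As the sub-problems are independent,

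$$\mathbb Ez^{-N_a}=f(0),\qquad \mathbb Ez^{N_b-N_a}\le f(g_b),\qquad\text{where } f(x)=\big(1-(1-1/z)g_a+(z-1)x\big)^s.$$

The function $f$ is non-negative, increasing and convex on $[0,v]$. Hence

$$\mathbb EW\le f(0)+\sum_b\frac{g_b}{v}\big(f(v)-f(0)\big)\le Lf(v)\le L\big(1-(\sqrt u-\sqrt v)^2\big)^s.$$

DCA can fail only if $N_b\ge N_a$ for some $a$ and $b$. Markov's inequality and a union bound over the $k$ anchors finish the proof. ∎

**Theorem 1 (Probability bound from angles).** Suppose $\alpha-2\beta\ge c/k>0$. Then DCA with $s$ 2D sub-problems satisfies

$$\Pr(\text{DCA fails})\le k\exp\left(-\frac{s(\alpha-2\beta)^2}{\alpha}\right)\le k\exp\left(-\frac{c^2s}{k}\right).$$

In particular, (1) holds if $c\ge1/3$ or if $\alpha\ge3\beta$.

*Proof.* By Proposition 1, Lemma 1 applies with $u=2(\alpha-\beta)$, $v=2\beta$ and $L=1$. Since $\alpha\le1/k$,

$$(\sqrt u-\sqrt v)^2\ge\frac{(u-v)^2}{2(u+v)}=\frac{(\alpha-2\beta)^2}{\alpha}\ge\frac{c^2}{k}.$$

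This gives both bounds, and it gives (1) when $c\ge1/3$. If $\alpha\ge3\beta$, then $(\alpha-2\beta)/\alpha\ge1/3$, and (1) follows from the first bound. ∎

**Remarks:** The algebraic form of separability in [9] contains an identity block, which would place the anchors among the rows of $X$. We do not require it, because the moment equations of that paper need not satisfy it. When it does hold, as for $X=Y$, we have $\beta=0$, and Theorem 1 gives (1) for every $c$. Lemma 1 with $v=0$ is then the coupon collector bound of [4] in exponential form.

### 3.3 General Solvers and Dimensions

**Theorem 2 (Probability bound from a vote gap).** Consider any projection ensemble and any solver with $\mathbb E|\tilde A|\le r$. Suppose $g_a-g_b\ge c/k>0$ for all $a$ and $b$. Then

$$\Pr(\text{DCA fails})\le k\exp\left(-\frac{c^2s}{8rk}\right).$$

*Proof.* Let $\lambda=c^2s/(8rk)$. We may assume that a non-anchor exists and that $ke^{-\lambda}\le1$, so $\lambda\ge\log3>1$. Put

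$$u=\min_ag_a\ge\frac ck,\qquad v=\frac1u\Big(u-\frac{c}{2k}\Big)^2,\qquad w=\frac{r}{ku}\ge1.$$

Then $g_b\le u-c/k\le v$ and $u/4\le v<u$. Also $s(\sqrt u-\sqrt v)^2=2\lambda w$. Using $4t\le e^{2t}$ for $t\ge0$, we get

$$\sum_bg_b\le r-ku\le4k(w-1)v\le ke^{2\lambda(w-1)}v.$$

Lemma 1 with $L=ke^{2\lambda(w-1)}$ bounds the failure probability by $(ke^{-\lambda})^2\le ke^{-\lambda}$. ∎

**Corollary 1 (Sufficient number of sub-problems).** DCA succeeds with probability at least $1-\delta$ once $s\ge\frac{k}{c^2}\log\frac k\delta$ under the hypothesis of Theorem 1. Under the hypothesis of Theorem 2, $s\ge\frac{8rk}{c^2}\log\frac k\delta$ suffices.

**Remarks:** If, in Theorem 2, also $\sum_bg_b\le u/6$ with $u=\min_ag_a$, then (1) itself holds. Indeed, Lemma 1 applies with $v=u/6$ and $L=1$, and $(1-1/\sqrt6)^2>1/3$.

## 4 Counterexamples to the Printed Bound

Our examples use narrow cones. Given finitely many points $y\in\mathbb R^{p-1}$, take the rows $(1,\varepsilon y)$. Angles in the cross-section are then the angles among the points $y$.

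The polar angle of $(1,\varepsilon y)\Phi$ is $\theta_0+\varepsilon\langle h,y\rangle+\mathcal O(\varepsilon^2)$, where $\theta_0$ and $h$ depend only on $\Phi$. The vector $h$ is almost surely nonzero, and its law is rotation invariant. Call $\langle h,y\rangle$ the *height* of $y$.

For almost every $\Phi$ and all small enough $\varepsilon$, the projected rows lie in a narrow sector that avoids the reference axis, and they are ordered by height. Definition 3 and the closed-form solver of [9] then agree. They return the first point of $Y$ at or above all of $X$, and the first at or below all of $X$. Likewise, $R_i(Z)$ says that no point of $Z$ is higher than point $i$. By dominated convergence, the law of $\tilde A$ and the angles $\omega_i$ tend to those of this *height model* as $\varepsilon\to0$.

### 4.1 Example: Many Distant Non-anchors

In $\mathbb R^3$, let the anchors be the vertices of an equilateral triangle inscribed in the unit circle of the plane $y_3=0$. Let $X$ consist of the midpoints of its sides. Let the non-anchors be the integer points $(i,j,1)$ with $20\le\sqrt{i^2+j^2}\le M$. The last coordinate prevents any non-anchor from helping to cover $X$, so $A$ is the unique minimum cover.

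Every angle $\alpha$ in the sense of [9], whether interior or exterior, is at least $\pi/3$. Every angle $\beta$ in that sense is at most $2\arcsin(1/20)$. Thus $\alpha-2\beta>\pi/4$ for all choices of points. The printed hypothesis holds with $k=3$ and $c=3/8$ for every $M$, whether angles are measured in radians or in turns.

Almost surely $h_1/h_2$ is irrational, so the heights of the non-anchors become dense in $\mathbb R$ as $M\to\infty$. Also, almost surely no anchor has the height of a midpoint. Hence both votes go to non-anchors with probability tending to $1$.

Given $s$ and $\delta>0$, choose $M$ and then $\varepsilon$ so that this probability exceeds $1-\delta/s$. With probability at least $1-\delta$, all $2s$ votes go to non-anchors and DCA fails. **The printed hypothesis therefore implies no nontrivial bound in terms of $k$, $c$ and $s$.**

**Remarks:** The identity block does not rescue the statement with plane angles. Let $X=Y_A$ be the $k$ vertices of a regular simplex in the unit ball, and add one non-anchor of norm $20$. The same estimates give $c=k/8$. For $s=\lfloor(k-1)/2\rfloor$ some anchor receives no vote, so with fair tie-breaking DCA fails with probability at least $1/2$. The right side of (1) is $ke^{-s/24}$, which tends to $0$ as $k\to\infty$.

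### 4.2 Example: One Non-anchor near a Vertex

We now show that $c^2$ is necessary even under the hypotheses of §3. Let the anchors be the vertices of a regular $k$-gon, and let $X$ consist of the midpoints of its sides. Let $C_1,C_2$ be the midpoints next to a vertex $P$. Place one non-anchor $B$ inside the triangle $C_1PC_2$ with $\pi-\angle C_1BC_2=2\pi t$. Any $t\in(0,1/k)$ can be obtained in this way.

In the height model, only the top vertex is above all midpoints. The point $B$ is above both $C_1$ and $C_2$ with probability $t$. In that event $P$ is higher still, because $B$ is interior to the triangle. Then $P$ is the top vertex, and $B$ takes its vote. Otherwise the top vertex keeps the vote. The lower vote is symmetric, so

$$\alpha=\frac1k,\qquad\beta=t,\qquad g_P=2(\alpha-\beta),\qquad g_B=2\beta.$$

The other anchors have $g_a=2/k$, and $B$ and $P$ are never returned together. For $0<c<1$, take $t=(1-c)/(2k)$. Then $\alpha-2\beta=c/k$, and the vote gap is $2c/k$.

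We use the following case of Cramér's theorem [5, Theorem 2.2.3]. If $T_1,T_2,\dots$ are i.i.d. in $\{-1,0,1\}$, with $\Pr(T_1=-1)=u>v=\Pr(T_1=1)>0$, then

$$\Pr(T_1+\dots+T_s>0)^{1/s}\longrightarrow1-(\sqrt u-\sqrt v)^2.$$

DCA fails when $N_B>N_P$. Its failure probability is therefore at least $(\rho-o(1))^s$ as $s\to\infty$, where

$$\rho=1-\frac2k\Big(1-\sqrt{1-c^2}\Big).$$

As $c\to0$ we have $-\log\rho\sim c^2/k$. So the exponent of Theorem 1 cannot be improved by any constant factor, and Theorem 2 has the right order in $c$ and $k$. Moreover, if $c<12/37\approx0.324$, then $2(1-\sqrt{1-c^2})<c/3$, and (1) fails for large $k$ and $s$.

These conclusions pass from the height model to actual cones. Start from a slightly larger $c$ and take $\varepsilon$ small. The angles and the vote probabilities converge, and the limit in Cramér's theorem is continuous in $u$ and $v$.

## 5 Conclusion

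The $\mathcal O(k\log k)$ guarantee for DCA survives in corrected form, and it follows from one exponential moment. An angle hypothesis must account for all competitors together, and the exponent is quadratic in a small gap. With the angles of Definition 4, the printed bound holds for every $c\ge1/3$ and can fail for every $c<12/37$. For projections of dimension above two, Theorem 2 assumes the vote gap, and we have not derived that gap from a condition on angles.
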